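# Data piling outside the sample space: perfect classification from two observations under arbitrary correlation

Claude

*Autonomous unpublished manuscript*

**Abstract:** Second data piling is the collapse of independent test data onto two points, one for each class, when the dimension $p$ grows and the sample size is fixed. Its known constructions need a spiked covariance matrix and more observations than spikes. We determine when perfect classification is possible with no condition on the correlations. The noise is sub-Gaussian across coordinates, and the mean difference contains independent effects with a common sub-Gaussian law, which may vary with $p$. Let $R$ be the smallest modulus of a complex zero of the moment generating function of that law. For normal data we prove a dichotomy. If $R^2=o(\log p)$, one observation from each class gives asymptotically perfect classification, uniformly over the covariance matrix. Otherwise no fixed sample size does. For non-normal data, under regularity conditions, five observations give a second data piling direction, whatever the number of spikes. This direction is an oscillating function of the coordinates of a sample mean difference. No rule based on the Gram matrix, or on finitely many moments across coordinates, has such a guarantee.

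**MSC2020 subject classifications:** Primary 62H30; secondary 62C20, 60E10.

**Keywords and phrases:** Data piling, high dimension low sample size, minimax classification, random effects, zeros of entire functions.

## 1. Introduction

In the high-dimension, low-sample-size (HDLSS) regime of Hall, Marron and Neeman (2005), the number $p$ of variables grows and the number $n$ of observations does not. A basic question is whether the many variables can make up for the few observations, so that the error of a two-group classifier tends to zero. The main obstacle is strong correlation, since common factors do not average out across variables.

Ahn and Marron (2010) studied directions on which the training data pile on two points. Chang, Ahn and Jung (2021) discovered that test data can pile as well. If the common covariance matrix has $m$ eigenvalues of order $p$ and the others are bounded, a projected, negatively ridged discriminant direction produces this *second data piling* and classifies perfectly in the limit. Their construction uses the value of $m$ and needs $n\ge m+3$.

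Kim, Ahn and Jung (2022) extended the phenomenon to unequal covariances. Aoshima and Yata (2019) remove the spikes with a growing sample. Tsigler et al. (2025) analyze ridge classifiers for general spectra whose leading part has dimension small relative to $n$. Nakayama (2026) shows that a single spike can defeat the support vector machine. With one observation from each group, Bleakley and Ramdas (2026) show that one can always beat chance.

The results on vanishing error among these all need more observations than strong factors. In applications the number of factors is unknown, and nothing keeps it below $n$. We therefore ask when a fixed sample gives perfect classification for *every* correlation structure.

We answer this question when the mean difference contains independent random effects with law $F$. Such hypotheses are common in high-dimensional discrimination; see Dobriban and Wager (2018). The answer depends only on the distance $R$ from the origin to the nearest complex zero of the moment generating function of $F$.

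* If $R^2=o(\log p)$ and the nearest zero is regular, five observations give a second data piling direction (Theorem 3.1). Neither normality nor a factor model is assumed.
* If $R^2=o(\log p)$ and the noise is normal, one observation from each group gives perfect classification (Theorem 3.2).
* If $R^2\ne o(\log p)$, no classifier with a fixed sample size is uniformly perfect, even when $F$ is known (Theorem 3.3).

For a fixed $F$, the criterion says that $F$ is not normal. Theorem 3.5 shows that new classifiers are needed to reach it. Ridge rules, the usual support vector machines, and rules built from finitely many cumulants across coordinates all fail.

Several ideas come from other subjects. Non-normality is the source of identification in independent component analysis (Comon, 1994), and of higher-order orthogonal moments in Mackey, Syrgkanis and Zadik (2018) and Jin, Mackey and Syrgkanis (2025). Exponential monomials annihilated by a convolution are the building blocks of mean-periodic functions (Schwartz, 1947). Xiao et al. (2026) use them, including those from complex zeros, in overcomplete independent component analysis. Cancelling normal noise with an imaginary copy goes back to Stefanski (1989). For the link between zero-free regions and approximate normality, see Michelen and Sahasrabudhe (2019). The difficulty here is that arbitrary factor loadings produce zeros of their own, which must be told apart from those of $F$ with a handful of observations.

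## 2. Oscillating discriminant directions in high dimensions

### 2.1. Model and assumptions

For $h=1,2$ we observe $X_{hk}=\mu_h+\varepsilon_{hk}\in\mathbb R^p$, $k=1,\dots,n_h$, and put $n=n_1+n_2$. A test observation is $Y=\mu_{\pi(Y)}+\varepsilon_0$, where the label $\pi(Y)$ is an independent fair coin. The noise vectors are independent copies of a vector $\varepsilon$ with mean zero and covariance $\Sigma$. Write $\mu=\mu_1-\mu_2$.

Products and functions of vectors are taken coordinatewise, and $\langle x\rangle=p^{-1}\sum_jx_j$. We use the norm

$$\|x\|_\psi=\inf\{c>0:\langle \exp(|x|^2/c^2)\rangle\le2\},\qquad x\in\mathbb C^p .$$

Fix a constant $K\ge4$. The parameters and the distributions may depend on $p$.

**Assumption 1.** *We have $\mu=\nu+\rho\xi$, where $\nu$ is nonrandom, $\rho\in[1,2]$, and $\xi_1,\dots,\xi_p$ are independent with law $F=F_p$ satisfying $\mathbb E\exp(\xi_1^2/K^2)\le2$. The vector $\xi$, the scale $\rho$ and the noise are independent.*

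**Assumption 2.** $\mathbb E\|\varepsilon\|_\psi^2\le K^2$.

Assumption 2 holds, for a suitable $K$, whenever the coordinates of $\varepsilon$ are uniformly sub-Gaussian, whatever their dependence; see (B.2). In particular, it covers every normal law with bounded variances. It also allows the addition of finitely many factors with sub-Gaussian loadings.

We combine these conditions with one of the following two.

**Assumption 3** (normal setting). *The noise is normal, $\rho=1$, and $\nu=\Sigma^{1/2}\beta$ with $\|\beta\|\le K$.*

**Assumption 4** (general setting). *The scale $\rho$ is uniform on $[1,2]$, and $\|\nu\|_\psi\le K$. For an independent copy $\varepsilon'$ of $\varepsilon$, every unit vector $w$ and every $u\ge1$,*

$$\mathbb P\{|w^T(\varepsilon-\varepsilon')|\le u\}\le Ku\,(w^T\Sigma w)^{-1/2}. \tag{2.1}$$

Assumption 3 lets $\mu$ have a component of length of order $\sqrt p$ along eigenvectors whose eigenvalues have order $p$. Condition (2.1) prevents the noise from forming piles of its own. It holds for all log-concave laws. With a larger $K$, it survives the addition of any independent noise whose covariance has bounded operator norm.

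The function $M(t)=\mathbb Ee^{t\xi_1}$ is entire of order at most two. Define

$$R=R(F)=\inf\{|t|:t\in\mathbb C,\ M(t)=0\}. \tag{2.2}$$

By Hadamard's factorization theorem, $R=\infty$ if and only if $F$ is normal. Point masses count as normal.

### 2.2. Directions from zeros

Let $d=X_{11}-X_{21}$, and take $\rho=1$ for the moment. Then $d=a+\xi$, where $a=\nu+\varepsilon_{11}-\varepsilon_{21}$ is independent of $\xi$. If $t_0$ is a zero of $M$ of order $r$, then

$$\mathbb E\,(x+\xi_1)^{r-1}e^{t_0(x+\xi_1)}=0\qquad\text{for every }x\in\mathbb R. \tag{2.3}$$

Given $a$, the vector $w=d^{r-1}e^{t_0d}$ therefore has independent centered coordinates. The conditional mean of $\bar w^T\Sigma w$ involves only the diagonal of $\Sigma$, so correlations have no effect on it. Yet $w$ is correlated with $\xi$. For example, if the $\xi_j$ are random signs, then $t_0=\mathrm i\pi/2$ and $w_j=\mathrm i\xi_je^{\mathrm i\pi a_j/2}$.

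We know neither $t_0$ nor $r$. However, (2.3) suggests looking among the vectors of this form whose coordinates sum to zero. Consider all

$$w=d^{\,l}e^{td}\quad\text{with}\quad l\in\mathbb Z,\quad 0\le l\le\log p,\quad t\in\mathbb C,\quad |t|\,\|d\|_\infty\le\log p,\quad \langle w\rangle=0 .$$

Let $\mathcal W(d)$ consist of the nonzero vectors $\pm\operatorname{Re}w$ and $\pm\operatorname{Im}w$ so obtained, scaled to unit length. Put $\mathcal W(0)=\emptyset$.

**Lemma 2.1.** *There is an absolute constant $C$ such that $\mathcal W(d)$ has at most $C\log^2p$ elements, for all $p\ge3$ and $d\in\mathbb R^p$.*

The proofs of this lemma and of the theorems below are in Appendix B.

## 3. Data piling and perfect classification under arbitrary correlation

### 3.1. Second data piling from five observations

Take $n_1=3$ and $n_2=2$. Two observations form $d$. We apply the maximal data piling principle to the other three, over the list $\mathcal W(d)$:

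$$\hat w=\operatorname*{argmax}_{w\in\mathcal W(d)}\ w^T(X_{12}-X_{22})\quad\text{subject to}\quad |w^T(X_{12}-X_{13})|\le p^{1/4}. \tag{3.1}$$

If no vector is feasible, $\hat w$ is an arbitrary unit vector. The definition uses none of $F$, $K$ and $\Sigma$. The next condition is needed only in this subsection.

**Assumption 5.** *The function $M$ has a zero $t_0$ of modulus $R$ and order $r\le K$ with $|M^{(r)}(t_0)|\ge e^{-K(1+R^2)}$.*

Every fixed non-normal sub-Gaussian $F$ satisfies Assumption 5 for large $K$.

**Theorem 3.1.** *Suppose Assumptions 1, 2, 4 and 5 hold and $R^2=o(\log p)$. With probability tending to one,*

$$\hat w^T\mu\ge \sqrt p\;e^{-O_P(1+R^2)},\qquad (\hat w^T\Sigma\hat w)^{1/2}\le p^{1/3}. \tag{3.2}$$

*Moreover,*

$$\frac{\hat w^T\{Y-(X_{12}+X_{22})/2\}}{\hat w^T\mu}\xrightarrow{P}\begin{cases}\ \ 1/2,&\pi(Y)=1;\\-1/2,&\pi(Y)=2.\end{cases} \tag{3.3}$$

*Hence the sign of the numerator classifies $Y$ correctly with probability tending to one.*

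The theorem holds along every admissible sequence of models, so the error tends to zero uniformly. For fixed $F$, the two piles have width $o_P(\sqrt p)$ and lie at a distance of order $\sqrt p$. This is the behavior found by Chang, Ahn and Jung (2021), now with no limit on the number of spikes. Their directions are linear combinations of the training vectors, whereas $\hat w$ is not confined to that space.

### 3.2. Perfect classification from two observations

Now let $n_1=n_2=1$, so that no within-group variation is observed. With $\omega=e^{2\pi\mathrm i/3}$, put

$$Z=Y+\omega X_{11}+\bar\omega X_{21}.$$

For $T\ge1$, define a dissimilarity between $Y$ and group $h$ by

$$Q_h=\min_{|z|\le T}\ \max_{|u|\le\sqrt3\,T}\ \big|\big\langle \exp\{zZ+u(Y-X_{h1})\}\big\rangle\big|, \tag{3.4}$$

where $z$ and $u$ are complex. Let $\phi_T$ assign $Y$ to the group with the smaller $Q_h$.

For the correct group, $Y-X_{h1}$ is pure noise. A zero of $M$ then makes the average in (3.4) nearly vanish along a complex line. The noise can create such lines too, but the cube roots of unity make their directions rotationally symmetric in law. We show that they rarely point in the one direction that would cause an error.

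For a classifier $\phi$ and a given $F_p$, let $\mathcal E_p(\phi)$ be the supremum of $\mathbb P\{\phi\ne\pi(Y)\}$ over all $(\mu_2,\nu,\Sigma)$ allowed by Assumptions 1–3. The probability includes the draw of $\xi$.

**Theorem 3.2.** *If $\max(1,R)\le T$ and $T^2=o(\log p)$, then $\mathcal E_p(\phi_T)\to0$.*

The single choice $T=(\log p)^{1/4}$ works for every fixed non-normal sub-Gaussian $F$.

### 3.3. Necessity of the condition

**Theorem 3.3.** *Suppose $\limsup_pR(F_p)^2/\log p>0$, where $R=\infty$ is allowed. Then for all fixed $n_1,n_2$,*

$$\limsup_{p\to\infty}\ \inf_\phi\ \mathcal E_p(\phi)>0 .$$

*The infimum is over all classifiers, including those that depend on $F_p$. The bound holds already for $\nu=0$ and $\Sigma=I_p+BB^T$ with $B\in\mathbb R^{p\times(n+1)}$. It also holds with Assumption 4 in place of Assumption 3.*

Thus the condition on $R$ cannot be relaxed in Theorem 3.1 or in Theorem 3.2. In the normal setting, Theorems 3.2 and 3.3 give a complete answer.

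**Corollary 3.4.** *For any sequence $F_p$ as in Assumption 1, the following are equivalent.*

1. *$R(F_p)^2=o(\log p)$.*
2. *Some classifiers with $n_1=n_2=1$ satisfy $\mathcal E_p\to0$.*
3. *For some fixed $n_1,n_2$, some classifiers satisfy $\mathcal E_p\to0$.*

Finally, we show that familiar methods cannot replace (3.1) and (3.4). Let $x_j\in\mathbb R^{n+1}$ collect the $j$th coordinates of the training data and of $Y$. Say that a classifier has *degree $k$* if it is a function of the moments $p^{-1}\sum_jx_j^\alpha$, $1\le|\alpha|\le k$. The function is arbitrary and may depend on $p$ and $F$.

Every rotation-invariant classifier is a function of the Gram matrix, and so has degree two. This includes the projected ridge classifier with any ridge parameter.

**Theorem 3.5.** *Fix $F$, $k$, $n_1$ and $n_2$. Every sequence of classifiers of degree $k$ has $\liminf_p\mathcal E_p>0$.*

## 4. Examples

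**Dense effects.** If $F$ is uniform on $[-1,1]$, then $R=\pi$. Take any sequence of normal noise laws with bounded variances. By Theorem 3.2 and Markov's inequality, the error of $\phi_T$ tends to zero for all $\mu\in[-1,1]^p$ outside a set of vanishing relative volume.

**Weak effects.** Let $F_p$ be the law of $\delta_p\xi_1$, where $\xi_1$ has a fixed non-normal sub-Gaussian law and $0<\delta_p\le1$. Then $R$ is proportional to $1/\delta_p$. The criterion is $\delta_p^2\log p\to\infty$.

**Rare effects.** Let $F_p$ be Bernoulli with success probability $\eta_p\le1/2$. Then $R^2=\pi^2+\log^2\{(1-\eta_p)/\eta_p\}$. The criterion is $\log(1/\eta_p)=o(\sqrt{\log p})$.

**Nearly normal effects.** For a standardized sum of $k_p$ independent signs, $R=\pi\sqrt{k_p}/2$, so the criterion is $k_p=o(\log p)$. In contrast, adding an independent normal variable to the effects leaves $R$ unchanged.

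The first three examples also satisfy Assumption 5 for a suitable $K$.

## 5. Discussion

For rules based on inner products, the sample size needed for perfect classification must grow with the number of spikes. Corollary 3.4 shows when this is a limitation of those rules and when it is a limitation of the data. If $M$ has a zero at distance $o(\sqrt{\log p})$, the factors need not be estimated or counted.

Our assumptions do not contain those of Chang, Ahn and Jung (2021). They treat a nonrandom mean difference and need no sub-Gaussian condition. We need both independent effects and Assumption 2, and in exchange we drop the spiked model. The least favorable loadings in Theorem 3.3 are sub-Gaussian but not uniformly bounded, so that theorem is not claimed for the smaller class with bounded variances.

The results are asymptotic, and we report no numerical study. The bound (3.2) is informative only when $\log p$ is large relative to $R^2$, and Theorem 3.3 shows that such a requirement is unavoidable. The best rate at which the error vanishes, and the smallest sample size in the general setting, remain open.

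## Appendix A: On small values of entire functions

We write $\operatorname{av}_{|y|=T}$ for the average over a circle.

**Lemma A.1.** *Let $f\not\equiv0$ be entire on $\mathbb C$.*

*(i) If $|f|\le e^L$ on $|y|=T$, then for $|y_0|\le3T/5$,*

$$L-\log|f(y_0)|\ge\tfrac14\operatorname{av}_{|y|=T}(L-\log|f|).$$

*(ii) If $f(0)=1$ and $|f|\le e^L$ on $|z|\le4$, then $\int_0^1(L-\log|f(x)|)\,dx\le CL$ for an absolute constant $C$.*

*Proof.* (i) The function $L-\log|f|$ is superharmonic and is nonnegative on the circle. The Poisson kernel at $y_0$ is at least $(1-3/5)/(1+3/5)=1/4$.

(ii) By Jensen's formula, $f$ has at most $L/\log2$ zeros $z_k$ in $|z|\le2$, and $\operatorname{av}_{|z|=2}\log|f|\ge0$. The Poisson–Jensen formula in that disc gives

$$L-\log|f(x)|\le3L+\sum_k\log\frac3{|x-z_k|},\qquad 0\le x\le1 .$$

The integral of each summand is bounded by an absolute constant. ∎

The next lemma says that an entire function of two variables can be very small along lines in only few directions. Its proof combines interpolation with the averaging of energies over projections, as in Kaufman (1968).

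**Lemma A.2.** *Let $f$ be entire on $\mathbb C^2$, with $f(0,0)=1$ and $|f|\le e^L$ on $\{|z|\le9,\ |y|\le1\}$, where $L\ge1$. For $\lambda\in\mathbb R$, let $\Theta$ be the set of $\kappa$ on the unit circle such that*

$$\max_{|y|=1}|f(t-\kappa y,y)|\le e^{-\lambda L}\quad\text{for some }|t|\le2 .$$

*Then the normalized length of $\Theta$ satisfies $|\Theta|\le9e^{-\lambda/90}$.*

*Proof.* The set $\Theta$ is compact. Assume $|\Theta|>0$, and put $s=1+\log(3/|\Theta|)\ge2$ and $k=\lceil6L\rceil$.

Independent uniform points $\kappa,\kappa'$ of $\Theta$ satisfy $\mathbb P(|\kappa-\kappa'|\le x)\le x/(2|\Theta|)$. Hence $\mathbb E\log(6/|\kappa-\kappa'|)\le s$. We can therefore choose $\kappa_1,\dots,\kappa_{2k}\in\Theta$ with

$$\sum_{i\ne j}\log\frac6{|\kappa_i-\kappa_j|}\le4k^2s .$$

Let $t_i$ correspond to $\kappa_i$. For $|y|=1$, put $z_i=t_i-\kappa_iy$ and $U_i=\sum_{j\ne i}\log(6/|z_i-z_j|)$. Since $|z_i|\le3$, every term of $U_i$ is nonnegative. Jensen's formula gives

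$$\operatorname{av}_{|y|=1}\log|z_i-z_j|\ge\log|\kappa_i-\kappa_j|,\qquad \operatorname{av}_{|y|=1}\{L-\log|f(0,y)|\}\le L .$$

By Markov's inequality, some $y$ satisfies both $\sum_iU_i\le12k^2s$ and $|f(0,y)|\ge e^{-2L}$. Fix this $y$. At least $k$ indices have $U_i\le12ks$. Keep $k$ of them, and note that their nodes $z_i$ are distinct.

Let $P$ be the polynomial of degree less than $k$ interpolating $f(\cdot,y)$ at these nodes. Lagrange's formula gives $|P(0)|\le ke^{-\lambda L+12ks}$. Hermite's remainder formula gives

$$|f(0,y)-P(0)|=\Big|\frac1{2\pi\mathrm i}\oint_{|u|=9}\frac{f(u,y)}u\prod_i\frac{-z_i}{u-z_i}\,du\Big|\le e^L2^{-k}\le\tfrac12e^{-2L}.$$

Thus $\lambda L\le2L+\log(2k)+12ks$. As $k\le7L$, we get $\lambda\le5+84s\le90s$, which is equivalent to $|\Theta|\le3e^{1-\lambda/90}$. ∎

## Appendix B: Technical details

To prove a uniform upper bound, it suffices to treat an arbitrary sequence of admissible models. The notation $e^{O_P(\ell)}$ stands for $e^{V_p\ell}$ with $V_p$ bounded in probability. If $\ell=o(\log p)$, this is $p^{o_P(1)}$.

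### B.1. Preliminary results on averages across coordinates

The definition of the norm and the inequality $u\le u^2/c^2+c^2/4$ give

$$\|x\|_\infty^2\le\|x\|_\psi^2\log(2p),\qquad\langle|x|^k\rangle\le C_k\|x\|_\psi^k,\qquad\langle e^{|x|}\rangle\le2e^{\|x\|_\psi^2/4}. \tag{B.1}$$

In the same way, $|M(t)|\le\mathbb Ee^{|t\xi_1|}\le2e^{K^2|t|^2/4}$. For any random vector $x$,

$$\max_j\mathbb E\exp(x_j^2/c^2)\le2\quad\Longrightarrow\quad\mathbb E\|x\|_\psi^2\le2c^2 . \tag{B.2}$$

Indeed, let $W=\langle\exp(x^2/c^2)\rangle\ge1$. Jensen's inequality gives both $\|x\|_\psi^2\le c^2(1+\log_2W)$ and $\mathbb E\log_2W\le1$. In particular, $\|\xi\|_\psi=O_P(1)$.

**Lemma B.1.** *Let $(x,a,b)$ be independent of $\xi$, where $x,a,b\in\mathbb C^p$ have $\psi$-norms that are $O_P(1)$. For $T\ge1$,*

$$\sup_{|z|,|y|,|u|\le T}\big|\big\langle xe^{za+yb}\{e^{u\xi}-M(u)\}\big\rangle\big|\le p^{-1/2}e^{O_P(T^2)} .$$

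*Proof.* Call the average $\Delta(z,y,u)$. By Cauchy's formula, the supremum is at most 8 times the average of $|\Delta|$ over the torus $|z|=|y|=|u|=2T$. Given $(x,a,b)$, the summands of $\Delta$ are independent and centered. On the torus, therefore,

$$\mathbb E(|\Delta|^2\mid x,a,b)\le p^{-1}\langle|x|^2e^{4T(|a|+|b|)}\rangle\,\mathbb Ee^{4T|\xi_1|}\le p^{-1}e^{O_P(T^2)},$$

by the Cauchy–Schwarz inequality and (B.1). Apply Markov's inequality conditionally. ∎

### B.2. Proof of Lemma 2.1

*Proof.* Fix $l$. Put $u=d/\|d\|_\infty$ and $f(z)=\sum_ju_j^le^{zu_j}$, so that $|f(z)|\le pe^{|z|}$. If $l$ is even then $f(0)\ge1$, and if $l$ is odd then $f'(0)\ge1$. In either case $|f(z_1)|\ge1$ for some $|z_1|\le1$.

Apply Jensen's formula with center $z_1$ and radii $1+\log p$ and $2(1+\log p)$. It shows that $f$ has at most $3(1+\log p)/\log2$ zeros in $|z|\le\log p$. Now sum over $l$. ∎

### B.3. Proof of Theorem 3.1

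*Proof.* Put $\ell=1+R^2$, $\tau=t_0/\rho$ and $a=\nu+\varepsilon_{11}-\varepsilon_{21}$. Then $d=a+\rho\xi$, and $\|a\|_\psi$ and $\|d\|_\psi$ are $O_P(1)$. Let $x$ be either the vector $1$ of ones or one of the five training noise vectors. Define

$$G_x(t)=\langle xe^{td}\rangle,\qquad H_x(t)=M(\rho t)\langle xe^{ta}\rangle .$$

Use Lemma B.1 with $T=2R+4$, together with (B.1) and Cauchy's estimates. They give a variable $\Gamma=e^{O_P(\ell)}$, $\Gamma\ge1$, such that

$$|G_x^{(l)}(t)-H_x^{(l)}(t)|\le\Gamma p^{-1/2},\qquad|H_x^{(l)}(t)|\le\Gamma\qquad(|t-\tau|\le1,\ l\le r+1). \tag{B.3}$$

Each $H_x$ vanishes at $\tau$ to order at least $r$.

*The signal does not degenerate.* Let

$$D=H_1^{(r)}(\tau)=\rho^rM^{(r)}(t_0)\langle e^{\tau a}\rangle .$$

Given $a$, apply Lemma A.1(ii) to $f(z)=\langle e^{zt_0a}\rangle$, with $L=\log2+4R^2\|a\|_\psi^2$. The variable $1/\rho$ is independent of $a$ and has density at most 4 on $[1/2,1]$. Markov's inequality thus gives $|f(1/\rho)|\ge e^{-O_P(\ell)}$. By Assumption 5, we may enlarge $\Gamma$ so that $|D|\ge1/\Gamma$. The remaining statements hold with probability tending to one.

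*The list contains a good vector.* Let $\eta=4\Gamma^2p^{-1/2}$. On the circle $|t-\tau|=\eta$, (B.3) gives

$$|G_1^{(r-1)}(t)-D(t-\tau)|\le\Gamma p^{-1/2}+\Gamma\eta^2<|D|\eta .$$

By Rouché's theorem, $G_1^{(r-1)}$ has a zero $\hat t$ with $|\hat t-\tau|<\eta$. The vector $w=d^{r-1}e^{\hat td}$ has $\langle w\rangle=0$. Also $|\hat t|\,\|d\|_\infty=o_P(\log p)$ by (B.1). So $w$ contributes to $\mathcal W(d)$.

We have $\langle wx\rangle=G_x^{(r-1)}(\hat t)$ and $\langle wd\rangle=G_1^{(r)}(\hat t)$. Hence (B.3) yields

$$|\langle wx\rangle|\le5\Gamma^3p^{-1/2},\qquad|\langle wd\rangle-D|\le5\Gamma^3p^{-1/2}.$$

One of $\pm\operatorname{Re}w$ and $\pm\operatorname{Im}w$, call it $w^\circ$, therefore has $\langle w^\circ d\rangle\ge1/(4\Gamma)$. By the Cauchy–Schwarz inequality and (B.1),

$$\sqrt p\,e^{-O_P(\ell)}\le\|w^\circ\|\le\sqrt p\,e^{O_P(\ell)}.$$

Thus $v=w^\circ/\|w^\circ\|\in\mathcal W(d)$ satisfies $v^Td\ge\sqrt p\,e^{-O_P(\ell)}$, and $|v^T\varepsilon_{hk}|\le e^{O_P(\ell)}$ for all five noise vectors. It follows that $v$ is feasible in (3.1), and that

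$$\hat w^T(X_{12}-X_{22})\ge v^T(X_{12}-X_{22})\ge\sqrt p\,e^{-O_P(\ell)}. \tag{B.4}$$

*No bad vector is selected.* The list is independent of $(\varepsilon_{12},\varepsilon_{13},\varepsilon_{22},\varepsilon_0)$. By (2.1) and Lemma 2.1, the probability that some member $w$ with $w^T\Sigma w>p^{2/3}$ is feasible is $O(p^{-1/12}\log^2p)$.

For the other members, use Chebyshev's inequality. Outside an event of probability $O(p^{-2/15}\log^2p)$, their inner products with $\varepsilon_{12}$, $\varepsilon_{22}$ and $\varepsilon_0$ are all at most $p^{2/5}$ in absolute value. Together with (B.4), this proves (3.2) and (3.3). ∎

### B.4. Proof of Theorem 3.2

*Proof.* The vector $\nu$ shifts at most two of the three observations. Given $\xi$ and $\pi(Y)$, the likelihood ratio against $\nu=0$ has second moment at most $e^{2K^2}$. By the Cauchy–Schwarz inequality, we may assume $\nu=0$.

Let $\pi(Y)=h$, and let $h'$ be the other label. Since $1+\omega+\bar\omega=0$,

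$$Z=c_h\xi+\zeta,\qquad c_1=-\bar\omega,\quad c_2=\omega,\qquad\zeta=\varepsilon_0+\omega\varepsilon_{11}+\bar\omega\varepsilon_{21}.$$

The real and imaginary parts of $\zeta$ are independent $N_p(0,3\Sigma/2)$ vectors. Hence $u\zeta$ has the same law as $\zeta$ whenever $|u|=1$.

Put $\kappa_g=\bar c_g/c_g$ for $g=1,2$, so that $\kappa_1=\bar\omega$ and $\kappa_2=\omega$. Define

$$G(z,y)=\langle e^{zZ+y\bar Z}\rangle,\qquad\Psi(z,y)=\langle e^{z\zeta+y\bar\zeta}\rangle .$$

A direct calculation gives $\bar Z-\kappa_gZ=(1-\kappa_g)(Y-X_{g1})$. As $|1-\kappa_g|=\sqrt3$,

$$Q_g=\min_{|z|\le T}\max_{|y|\le T}|G(z-\kappa_gy,y)| .$$

By Lemma B.1, with probability tending to one,

$$|G(z,y)-M(c_hz+\bar c_hy)\Psi(z,y)|\le p^{-2/5}\qquad(|z|\le2T,\ |y|\le T). \tag{B.5}$$

We work on this event.

*The correct label.* Let $t_0$ be a zero of $M$ with $|t_0|\le T$, and take $z=t_0/c_h$. Then $c_h(z-\kappa_hy)+\bar c_hy=t_0$ for all $y$. Thus $Q_h\le p^{-2/5}$.

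*The wrong label.* Suppose that $Q_{h'}\le p^{-2/5}$, with the minimum attained at $z$. Put

$$f_1(y)=M\big(c_h\{z+(\kappa_h-\kappa_{h'})y\}\big),\qquad f_2(y)=\Psi(z-\kappa_{h'}y,y).$$

By (B.5), $|f_1f_2|\le2p^{-2/5}$ on $|y|\le T$.

Let $L=CT^2(K^2+\|\zeta\|_\psi^2)$. For a large absolute constant $C$, we have $|M(t)|\le e^L$ on $|t|\le3T$ and $|\Psi|\le e^L$ on $\{|z|\le5T,\ |y|\le T\}$. Note that $L=o_P(\log p)$.

Since $|\kappa_1-\kappa_2|=\sqrt3$, the function $f_1$ takes the value $M(0)=1$ at a point of modulus at most $T/\sqrt3<3T/5$. Lemma A.1(i) gives $\operatorname{av}_{|y|=T}\log|f_1|\ge-3L$. Therefore

$$\operatorname{av}_{|y|=T}\log|f_2|\le3L+\log2-\tfrac25\log p .$$

A second use of Lemma A.1(i), unnecessary if $f_2\equiv0$, gives

$$\max_{|y|=T/2}|f_2(y)|\le e^{-\lambda L},\qquad\lambda=\frac{\log p}{10L}-2 .$$

Thus $\kappa_{h'}\in\Theta(\zeta)$, where $\Theta(\zeta)$ is the set in Lemma A.2 for $f(z,y)=\Psi(Tz/2,Ty/2)$ and these values of $L$ and $\lambda$.

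Let $|u|=1$. Replacing $\zeta$ by $u\zeta$ leaves $L$ and $\lambda$ unchanged and replaces $f(z,y)$ by $f(uz,\bar uy)$. So $\kappa\in\Theta(u\zeta)$ if and only if $u^2\kappa\in\Theta(\zeta)$. Averaging over $u$ and applying Lemma A.2, we obtain

$$\mathbb P\{\kappa_{h'}\in\Theta(\zeta)\}=\mathbb E|\Theta(\zeta)|\le\mathbb E\min(1,9e^{-\lambda/90})\to0,$$

because $\lambda\to\infty$ in probability. Hence $Q_h\le p^{-2/5}<Q_{h'}$ with probability tending to one. ∎

### B.5. Proof of Theorem 3.3

The plan is to draw the factor loadings from a random law that can absorb the effects. We first construct such laws by a saddlepoint argument in the manner of Daniels (1954).

Let $m=n+1$ and $S=(8\log p)^{1/2}$. For multi-indices $\alpha\ne0$ in $m$ variables, put

$$q_\alpha=\gamma^{|\alpha|}S^{-\max(|\alpha|-2,\,0)} .$$

Let $\mathcal T$ be the set of real power series $\theta(t)=\sum_{\alpha\ne0}\theta_\alpha t^\alpha$ with $|\theta_\alpha|\le2q_\alpha$. Fix $\gamma=\gamma(m)>0$ so small that $\sum_{\alpha\ne0}\gamma^{|\alpha|}\le1/4$ and, for all $\theta\in\mathcal T$ and complex $t$ with $\|t\|_\infty\le2S$,

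$$\|\nabla\theta(0)\|\le1,\qquad\|\nabla^2\theta(t)\|\le\tfrac12,\qquad\|\nabla^3\theta(t)\|\le1/S . \tag{B.6}$$

This is possible because the nonlinear part of $\theta$ is $S^2\tilde\theta(t/S)$, where $\tilde\theta$ has coefficients bounded by $2\gamma^{|\alpha|}$. In this subsection, $c$ and $C$ depend only on $m$.

**Lemma B.2.** *For large $p$ there are probability densities $H_\theta$ on $\mathbb R^m$, $\theta\in\mathcal T$, with the following properties.*

*(i) $H_\theta(y)\le Ce^{-\|y\|^2/40}$.*

*(ii) Suppose that $\theta$ and $\theta+g$ lie in $\mathcal T$, that $\|v\|\le1$, and that $M(\mathrm iv^Tu)=e^{g(\mathrm iu)}$ on $[-S,S]^m$. If $b\sim H_\theta$ is independent of $\xi_1$, then the law of $b+\xi_1v$ is within $o(1/p)$ of $H_{\theta+g}$ in total variation, uniformly in $\theta$, $g$ and $v$.*

*Proof.* Put $\Lambda(t)=t^Tt/2+\theta(t)$ and $\mathcal C=[-S,S]^m$. Define the real function

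$$f_\theta(y)=(2\pi)^{-m}\int_{\mathcal C}\exp\{\Lambda(\mathrm iu)-\mathrm iu^Ty\}\,du .$$

Under the hypotheses of (ii), we have exactly

$$\mathbb Ef_\theta(y-\xi_1v)=f_{\theta+g}(y). \tag{B.7}$$

We show that $f_\theta$ is nearly nonnegative and has light tails. Fix $y\in\mathbb R^m$. Let $x$ minimize $\Lambda(x)-x^Ty$ over the real ball $\|x\|\le S$, and call the minimum $-J(y)$. By convexity, $\Lambda(sx)-sx^Ty\le0$ for $0\le s\le1$. Taylor's formula and (B.6) give

$$\operatorname{Re}\Lambda(sx+\mathrm iu)\le\Lambda(sx)-\|u\|^2/4\qquad(u\in\mathcal C).$$

Consider the integral over $u\in\mathcal C$ of $\exp\{\Lambda(t)-t^Ty\}$ at $t=sx+\mathrm iu$. By analyticity and the divergence theorem, its derivative in $s$ is an integral over $\partial\mathcal C$. There the exponential has modulus at most $e^{-S^2/4}=p^{-2}$. Hence, uniformly in $y$ and $\theta$,

$$f_\theta(y)=e^{-J(y)}\operatorname{Re}I(y)+O(S^mp^{-2}), \tag{B.8}$$

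where

$$I(y)=(2\pi)^{-m}\int_{\mathcal C}\exp\{\Lambda(x+\mathrm iu)-\Lambda(x)-\mathrm iu^Ty\}\,du,\qquad|I(y)|\le C .$$

If $\|x\|=S$, strong convexity gives $J(y)\ge S^2/4$, so $f_\theta(y)=O(S^mp^{-2})$.

If $\|x\|<S$, then $\nabla\Lambda(x)=y$. The exponent in $I(y)$ is then $-u^T\nabla^2\Lambda(x)u/2+O(\|u\|^3/S)$, and its real part is at most $-\|u\|^2/4$. Splitting the integral at $\|u\|=S^{1/4}$ gives, uniformly,

$$I(y)=(2\pi)^{-m/2}\{\det\nabla^2\Lambda(x)\}^{-1/2}+o(1).$$

So $\operatorname{Re}I(y)\ge c$ in this case. In both cases $f_\theta(y)\ge-CS^mp^{-2}$.

On the real ball, (B.6) also gives

$$\|x\|^2/4-\|x\|\le\Lambda(x)\le3\|x\|^2/4+\|x\| .$$

The lower bound gives $J(y)\le4$ for $\|y\|\le1$. The minimizer is then interior for large $p$, so $f_\theta(y)\ge c$ there. Testing the upper bound at $y/3$ gives $J(y)\ge\|y\|^2/5-1$ for $\|y\|\le3S$. Testing it at $Sy/\|y\|$ gives $J(y)\ge S^2$ for $\|y\|>3S$.

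Let $\tilde f_\theta=\max(f_\theta,0)\,1\{\|y\|\le3S\}$. By (B.8) and these estimates,

$$\|\tilde f_\theta-f_\theta\|_\infty\le CS^mp^{-2},\qquad\tilde f_\theta(y)\le Ce^{-\|y\|^2/40},\qquad\int\tilde f_\theta\ge c .$$

Put $H_\theta=\tilde f_\theta/\int\tilde f_\theta$. This proves (i).

By (B.7), the functions $\mathbb E\tilde f_\theta(\cdot-\xi_1v)$ and $\tilde f_{\theta+g}$ differ by at most $CS^mp^{-2}$ everywhere. Outside the ball of radius $S^2$, the second vanishes, and the first has mass at most $C\,\mathbb P(|\xi_1|>S^2-3S)=o(p^{-2})$. Their $L^1$ distance is therefore $O(S^{3m}p^{-2})=o(1/p)$. Normalizing increases this bound by at most a constant factor. ∎

*Proof of Theorem 3.3.* Pass to a subsequence on which $R\ge c_1S$, for a constant $c_1\in(0,1]$.

*The effects as a shift of $\theta$.* On $|u|<c_1S$, write $\log M(u)=\sum_{k\ge1}\chi_ku^k$. The coefficients are real, and the real part of the sum is at most $K^2S^2/2$. The Borel–Carathéodory inequality gives $|\chi_k|\le K^2S^2(c_1S)^{-k}$. Also $|\chi_1|=|\mathbb E\xi_1|\le K$.

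Let $c_0=c_1\gamma^2/K^2$. If $\|v\|_1\le c_0$, the series $g_v(t)=\log M(v^Tt)$ therefore has coefficients

$$|(g_v)_\alpha|\le\gamma^{|\alpha|}q_\alpha .$$

Draw the $\theta_\alpha$ independently and uniformly from $[-q_\alpha,q_\alpha]$. Then $\theta+g_v\in\mathcal T$. The total variation distance between the laws of $\theta$ and $\theta+g_v$ is at most $\sum_\alpha|(g_v)_\alpha|/(2q_\alpha)\le1/8$.

Given $\theta$, draw $b_1,\dots,b_p$ independently from $H_\theta$, and independently of $\xi$. Let $P_v$ be the unconditional law of $(b_j+\xi_jv)_{j\le p}$. Lemma B.2(ii), applied to each of the $p$ terms, shows that

$$\sup_{\|v\|_1\le c_0}\mathrm{TV}(P_v,P_0)\le\tfrac18+o(1). \tag{B.9}$$

*The prior on covariance matrices.* Let $B$ have rows $s_mb_j^T$, where $s_m>0$ is a constant. Take $\mu_2=\nu=0$ and $\varepsilon=Bz+e$, with $z$ and $e$ independent standard normal vectors.

By Lemma B.2(i) and Chebyshev's inequality, we can choose $s_m$ so that every column of $B$ has $\psi$-norm at most $1/m$ with probability tending to one. For such $B$, (B.2) gives

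$$(\mathbb E\|\varepsilon\|_\psi^2)^{1/2}\le1+(16/3)^{1/2}\le4 .$$

So the prior gives mass $1-o(1)$ to models satisfying Assumption 2. Normal noise also satisfies (2.1).

*The two labels.* Let $\iota_h\in\{0,1\}^m$ indicate which of the $n+1$ observations belong to group 1 when $\pi(Y)=h$. Let $A$ be $s_m$ times the $m\times m$ matrix whose rows are their factor scores. It is invertible almost surely. The $j$th coordinates of the observations form the vector

$$x_j=A(b_j+\xi_jv_h)+e_j,\qquad v_h=\rho A^{-1}\iota_h,\qquad e_j\sim N_m(0,I_m). \tag{B.10}$$

The event $\mathcal A=\{2\|A^{-1}\iota_h\|_1\le c_0,\ h=1,2\}$ has a positive probability that does not depend on $p$.

Reveal $A$ and $\rho$ to the classifier. On $\mathcal A$, (B.9) and (B.10) show that the laws of the data under the two labels are within $1/4+o(1)$ in total variation. Averaged over the prior, every classifier therefore has error at least $\frac38\mathbb P(\mathcal A)-o(1)$. Discarding the inadmissible $B$ changes this bound by $o(1)$. The argument applies whether $\rho=1$ or $\rho$ is uniform on $[1,2]$. ∎

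### B.6. Proof of Theorem 3.5

We use Prokhorov's theorem in its multivariate form; see Bally and Caramellino (2016). Consider independent identically distributed vectors with finite nonsingular covariance. If the sum of some fixed number of them has a density, then their standardized sums converge to the normal law in total variation.

*Proof.* Keep the construction (B.10), but change the prior. Let $H_\theta$ have density

$$1+1\{y\in[-1,1]^m\}\sum_{1\le|\alpha|\le k}\theta_\alpha(y^\alpha-\bar y_\alpha)$$

with respect to $N_m(0,I_m)$. Here $\bar y_\alpha$ is the conditional normal mean of $y^\alpha$ on the cube. Draw $\theta$ uniformly from a closed ball about zero, so small that this density lies in $[1/2,3/2]$. As before, $B$ is admissible with probability tending to one when $s_m$ is small.

The vector of moments of $H_\theta$ of orders $1$ to $k$ is an affine function of $\theta$. Its matrix is a positive multiple of the covariance matrix of the monomials on the cube, which is nonsingular. So the moment vector is uniform on an ellipsoid.

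Adding $\xi_1v$ transforms the moments by an invertible affine map, which tends to the identity as $v\to0$. Choose $c_0>0$ so that this changes the law of the moment vector by at most $1/8$ in total variation whenever $\|v\|_1\le c_0$. Define $\mathcal A$ as before, with this $c_0$.

Condition on a matrix $A$ in $\mathcal A$. Multiplying by $A$ and adding $e_j$ is a further invertible affine map of the moments, the same for both labels. Let $U_h=U_h(\theta)$ be the population moment vector of $x_j$ under label $h$. Then $U_1$ and $U_2$ have densities, and their laws are within $1/4$ in total variation.

It remains to compare $U_h$ with the empirical moment vector. Given $\theta$, the vector $(x_j^\alpha)_\alpha$ has a finite nonsingular covariance $V_\theta$, continuous in $\theta$. For large fixed $N$, the polynomial map

$$(x_1,\dots,x_N)\mapsto\sum_{j\le N}(x_j^\alpha)_\alpha$$

has full rank somewhere, because no nonconstant polynomial has identically zero gradient. It thus has full rank almost everywhere, and the sum has a density. By Prokhorov's theorem and dominated convergence, the empirical moment vector is within $o(1)$ in total variation of $U_h+p^{-1/2}V_\theta^{1/2}g$, where $g$ is an independent standard normal vector.

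Partition the ball into finitely many pieces on which $V_\theta$ is nearly constant, and replace it by a constant on each. The cost in total variation is arbitrarily small, uniformly in $p$. On each piece $U_h$ has a subprobability density, and its convolution with a shrinking normal kernel converges to it in $L^1$. Hence the law of the empirical moment vector converges in total variation to that of $U_h$.

On $\mathcal A$, the inputs of the classifier under the two labels are therefore within $1/4+o(1)$ in total variation. Dominated convergence over $A$ gives $\liminf_p\mathcal E_p\ge\frac38\mathbb P(\mathcal A)>0$. ∎
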